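# Ramsey's Conjecture under Decreasing Marginal Impatience: Generic Concentration on Efficient One-Sector Growth Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine who consumes in the long run when finitely many agents with recursive utility and decreasing marginal impatience share a deterministic, concave one-sector technology. Preferences need not be convex. Every efficient precommitment equilibrium converges. Under a mild regularity condition at zero consumption, for all but countably many initial stocks and almost every division of welfare, the consumption of all agents but one tends to zero on these paths. The survivor need not be the most patient agent. With two agents the regularity condition is not needed: from each initial stock, at most one efficient path keeps both agents consuming, and a single threshold decides who survives on the others. Consequently, with two agents, at most one efficient path from each stock is a subgame perfect outcome, however patient they are.

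## 1 Introduction

We ask who consumes in the long run when several agents share a one-sector technology and each becomes more patient as her consumption rises. With constant and distinct discount factors, the answer on efficient paths is the one conjectured by Ramsey (1928): the most patient agent eventually consumes all net output. Alcalá, Tohmé and Dabús (2016), henceforth ATD, proposed that decreasing marginal impatience (DMI), combined with strategic interaction, avoids this outcome. They study a steady state of a two-agent precommitment game at which both agents consume, and the paths that approach it.

That game has a continuum of equilibria from each initial stock, because every Pareto efficient path is an equilibrium. A local analysis cannot say how many of them reach the steady state, or where the others go. We answer both questions for efficient paths, under ATD's assumptions and with any finite number of agents. Call an agent a *survivor* if her consumption has a positive limit.

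1. Every efficient path converges. Under a regularity condition (R) at zero consumption, the initial conditions that lead to $\ell$ survivors have codimension at least $\ell-1$. Generically there is one survivor, and the economy approaches a steady state of her autarky problem (Theorem 4.3).
2. With two agents, and without (R), at most one efficient path from each stock has two survivors. Each agent is the sole survivor on her side of a threshold division of welfare (Theorem 4.4).
3. Initial advantage can outweigh patience. Among identical agents, only those who start best off can survive on an efficient path. An agent who is uniformly less patient than her rivals can be the sole survivor (Propositions 4.5 and 4.6).
4. If agents can revise their plans, an efficient path can be sustained only when everyone survives. With two agents, at most one efficient path from each stock is a subgame perfect outcome (Theorem 5.2).

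Three features make the global problem difficult. Under DMI lifetime utility need not be quasi-concave, so we cannot rely on supporting welfare weights or a continuous policy function. Steady states need not be isolated or hyperbolic. Finally, the marginal utilities of vanishing agents diverge, so most limits are not fixed points of the Euler system. We run that system backward in time, where it is a single-valued smooth map, and control its derivative on unbounded neighborhoods of those limits.

The closest work is by Hirose and Ikeda (2013, 2015). In a continuous-time model with many countries and capital, they characterize local stability of an interior steady state and show that it fails when two or more countries have DMI. Our Lemma 4.1 is a discrete-time counterpart of their calculation. To our knowledge, the global concentration theorems and their consequence for subgame perfection are new.

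The next subsection reviews other related work. Section 2 presents the model and Section 3 collects properties of efficient paths. Sections 4 and 5 treat precommitment and closed-loop strategies. Section 6 concludes, and the appendices contain the proofs.

### 1.1 Related Literature

With constant discount factors, Ramsey's conjecture was established by Becker (1980) for steady states with borrowing constraints and by Bewley (1982) for complete markets. Lucas and Stokey (1984) used recursive utility with *increasing* marginal impatience to obtain nondegenerate long-run distributions. Their program was developed by Epstein (1987), Benhabib, Jafarey and Nishimura (1988), and Dana and Le Van (1990). We take the use of continuation utilities as state variables from this literature. The Lyapunov function in Lemma 3.2 is an auxiliary tool, in the spirit of Epstein's global stability theorem and the acyclicity method of Boldrin and Montrucchio (1988).

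The view that poverty breeds impatience goes back to Fisher (1930). Dependence on initial conditions with a single recursive agent was studied by Beals and Koopmans (1969), Iwai (1972) and Mantel (1995). Borissov (2013) and Iwasa and Zhao (2020) study inequality in related models of endogenous patience.

For common-property games with constant discounting, Amir and Nannerup (2006) compare information structures and find efficient open-loop outcomes. Benhabib and Radner (1992) and Benhabib and Rustichini (1996) ask when threats sustain efficiency. Our proofs also use standard invariant-cone arguments (Shub, 1987), lattice methods (Topkis, 1978), and worst punishments (Abreu, 1988).

## 2 The Environment

There are $n\ge2$ agents and one good. Agent $i$ values a bounded consumption sequence from date $t$ onward at

$$w_t^i=\sum_{s\ge t}\Big(\prod_{r=t}^{s-1}\alpha_i(c_r^i)\Big)u_i(c_s^i).$$

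Thus $w_t^i=A_i(c_t^i,w_{t+1}^i)$, where $A_i(c,v):=u_i(c)+\alpha_i(c)v$. Output is $f(k)$. The functions $\alpha_i,u_i,f$ are continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. We maintain the assumptions of ATD throughout:

- **(U1)** $\alpha_i''<0<\alpha_i'$, $\ \alpha_i(0)>0$, and $\alpha_i\le\bar\alpha<1$.
- **(U2)** $u_i''<0<u_i'$, $\ u_i(0)=0$, $\ u_i'(0^+)=\infty$, and $u_i'(\infty)=0$.
- **(T1)** $f''<0<f'$ and $f(0)=0$.
- **(T2)** $f'(0^+)>\max_i1/\alpha_i(0)$ and $f'(\infty)<1$.

One further condition is used only where stated:

- **(R)** For each $i$, the ratio $\big(u_i'(c)+\alpha_i'(c)\big)/\big(c\,|u_i''(c)|\big)$ is bounded as $c\to0$.

It holds, for example, if $u_i$ is a power function and $\alpha_i'(0^+)<\infty$.

Let $k_m>0$ solve $f(k_m)=k_m$. Initial stocks lie in $(0,k_m)$. A *path* is a nonnegative sequence $(k_t,c_t)$ with

$$k_{t+1}=f(k_t)-\sum_ic_t^i .$$

On any path, $k_t<k_m$ and $w_t^i\le\bar w_i:=u_i(k_m)/(1-\alpha_i(k_m))$.

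A path is a *precommitment equilibrium* if no agent can raise $w_0^i$ by a feasible change in her own consumption sequence. This is the game of ATD's Section 4, in which only aggregate capital must be nonnegative. A path is *efficient* if no path from the same stock Pareto dominates it. Efficient paths are equilibria, since a unilateral deviation leaves the other agents' utilities unchanged.

A path is *positive* if $w_0^i>0$ for all $i$. An agent with zero utility never consumes and can be dropped from the economy. The *utility shares* of a positive path are $w_0/\sum_iw_0^i$, a point of the open simplex $\Delta$.

Marginal utility and the marginal rate of substitution are

$$m_i(c,v):=u_i'(c)+\alpha_i'(c)v,\qquad M_i(c,v):=m_i(c,v)/\alpha_i(c).$$

For $v\ge0$, we have $\partial_cM_i<0$, and $M_i$ falls from $\infty$ to $0$ as $c$ rises. Concavity in $c$ gives

$$c\,m_i(c,v)\le A_i(c,v).\tag{2.1}$$

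## 3 Efficient Paths

Let $\mathcal W$ be the set of $w\in\mathbb R_+^n$ such that some path from a stock in $[0,k_m)$ gives utilities at least $w$. Let $K(w)$ be the least such stock.

**Lemma 3.1.**

(i) *A path is efficient if and only if $k_0=K(w_0)$. Tails of efficient paths are efficient, and so are their pointwise limits with initial stock in $(0,k_m)$.*

(ii) *For each $k_0$ and $\theta\in\Delta$, some efficient path has utility shares $\theta$.*

(iii) *In a precommitment equilibrium with $w_0^i>0$, all $c_t^i$ and $k_t$ are positive, and $p_t^i:=f'(k_t)\,m_i(c_t^i,w_{t+1}^i)$ satisfies*

$$p_{t+1}^i=M_i(c_t^i,w_{t+1}^i),\qquad p_t^i=\alpha_i(c_t^i)f'(k_t)\,p_{t+1}^i.\tag{3.1}$$

By (2.1) and (3.1),

$$u_i'(c_t^i)\le p_{t+1}^i\le\frac{\bar w_i}{\alpha_i(0)\,c_t^i}.\tag{3.2}$$

Hence an agent's consumption vanishes exactly when $p_t^i\to\infty$.

A *steady state* is a pair $(k,c)$ with $0<k<k_m$, $c\ge0$, and

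$$\sum_ic^i=f(k)-k,\qquad\alpha_i(c^i)f'(k)=1\ \text{ whenever }c^i>0.\tag{3.3}$$

Its *survivors* are the agents with $c^i>0$, and there is at least one. The stock and the set of survivors determine the steady state. If $i$ is the only survivor, then $\alpha_i(f(k)-k)f'(k)=1$, and we call it an *autarky steady state* of $i$. All steady-state stocks lie in a compact subinterval of $(0,k_m)$, because $1<f'(k)\le\max_i1/\alpha_i(0)$.

An efficient path is never dominated by keeping capital constant. This observation yields a Lyapunov function.

**Lemma 3.2.** *On an efficient path, the increments of $(k_t,c_t,w_t)$ tend to zero, and every limit point of $(k_t,c_t)$ is a steady state.*

When DMI is weak, restricting attention to efficient paths loses no positive equilibria.

**Proposition 3.3.** *Suppose that $u_i'/(c|u_i''|)$ is bounded near zero. Let $\alpha_i=\beta_i+\varepsilon b_i$, where $0<\beta_i<1$, $b_i$ is nonnegative and bounded, $b_i''<0<b_i'$, and $b_i'(0^+)<\infty$. For all sufficiently small $\varepsilon>0$, lifetime utilities are strictly concave on $[0,k_m]^{\mathbb N}$, and every positive precommitment equilibrium is efficient.*

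## 4 Precommitment Strategies

### 4.1 Backward Dynamics

Put $q_t^i:=\log p_t^i$ and $x_t:=(k_t,w_t,q_t)$. Let $\chi_i(q,v)$ be the unique $c>0$ with $M_i(c,v)=e^q$. Every positive equilibrium satisfies $x_t=B(x_{t+1})$, where $B(k',w',q')=(k,w,q)$ is defined by

$$\begin{aligned}c^i&=\chi_i(q'^i,w'^i),&k&=f^{-1}\Big(k'+\sum_ic^i\Big),\\w^i&=A_i(c^i,w'^i),&q^i&=q'^i+\log\alpha_i(c^i)+\log f'(k).\end{aligned}\tag{4.1}$$

The map $B$ is $C^1$ on the open set where $k'>0$, all $w'^i>0$, and $k'+\sum_ic^i<k_m$.

Write $B_I$ for the same map in the economy containing only the agents in $I$. A steady state with survivor set $I$ gives a fixed point of $B_I$. At that point define

$$\beta:=\frac1{f'}=\alpha_i,\qquad\delta_i:=\frac{\alpha_i'}{\alpha_i},\qquad\tau_i:=-\frac{m_i}{\partial_cm_i},\qquad\varphi:=-\frac{f''}{f'}\qquad(i\in I).$$

All these numbers are positive.

**Lemma 4.1.** *At a steady state with survivor set $I$, the derivative of $B_I$ has at most one eigenvalue of modulus at least one, counted with multiplicity. If there is one, it is real, and the $w$-components of its eigenvector are nonzero and have the same sign.*

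Thus the only direction from which a steady state can be approached moves all survivors' utilities together. The lemma also rules out perpetual drift along a continuum of steady states.

**Proposition 4.2.** *Every efficient path converges to a steady state.*

### 4.2 Generic Concentration

On a path that converges to a steady state, the present value of agent $i$'s consumption,

$$a_t^i:=\sum_{s\ge t}\frac{c_s^i}{f'(k_{t+1})\cdots f'(k_s)},$$

is finite. The *wealth shares* of the path are $a_0/\sum_ia_0^i$. If the path is a complete-markets equilibrium, these are the shares of initial wealth.

Call a set *$d$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^d$. Let $E_\ell$ consist of the pairs $(k_0,\theta)$ for which some positive precommitment equilibrium from $k_0$, with utility shares $\theta$, converges to a steady state with at least $\ell$ survivors. It is a subset of the $n$-dimensional space $(0,k_m)\times\Delta$.

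**Theorem 4.3.** *Assume (R).*

(i) *The set $E_\ell$ is $(n-\ell+1)$-rectifiable. For $\ell=n$, this holds without (R).*

(ii) *For all but countably many $k_0$, and for Lebesgue-almost every $\theta\in\Delta$, every efficient path from $k_0$ with utility shares $\theta$ has exactly one survivor and converges to one of her autarky steady states.*

*Both statements also hold with wealth shares in place of utility shares.*

The proof is a dimension count. The survivors together contribute at most one free parameter, by Lemma 4.1. Each vanishing agent contributes one more, the level of her diverging marginal utility.

### 4.3 Two Agents

In the economy of ATD, the conclusion is sharper and holds at every initial stock. Let $\theta\in(0,1)$ now denote agent 1's utility share.

**Theorem 4.4.** *Let $n=2$ and fix any $k_0\in(0,k_m)$. At most one efficient path from $k_0$ has two survivors. Moreover, there is $\theta^*\in[0,1]$ such that agent 1 is the sole survivor on every efficient path with $\theta>\theta^*$, and agent 2 is the sole survivor on every efficient path with $\theta<\theta^*$.*

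We show that if one efficient path gives agent 1 more and agent 2 less than another, then it does so at every later date. Lemma 4.1 prevents two such paths from approaching the same steady state with two survivors.

### 4.4 Who Survives

**Proposition 4.5.** *Suppose agents $i$ and $j$ have the same $u$ and $\alpha$. On a positive efficient path with $w_0^i>w_0^j$, we have $w_t^i>w_t^j$ for all $t$, and $c_t^j\to0$.*

For two identical agents, therefore, $\theta^*=1/2$.

**Proposition 4.6.**

(i) *If $i$ is the sole survivor of a positive efficient path, her limit consumption $c$ satisfies $\alpha_i(c)\ge\alpha_j(0)$ for all $j$.*

(ii) *Suppose that $\alpha_i(c)>\max_{j\ne i}\alpha_j(0)$ at every autarky steady state of $i$. Then, for each $k_0$, agent $i$ is the sole survivor of every efficient path on which her utility share is sufficiently close to one.*

The relevant comparison is between the patience of $i$ when rich and that of her rivals when destitute. For example, (ii) applies when $\alpha_j=\alpha_i+\varepsilon$ for all $j\neq i$ and $\varepsilon>0$ is small, although $i$ is then the least patient agent at every consumption level.

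Strong DMI removes even the exceptional paths.

**Proposition 4.7.** *At the limit of an efficient path, at most one survivor satisfies*

$$2\delta_i\tau_i>\beta^{-1/2}-1.\tag{4.2}$$

In terms of the discount rate $\rho_i=1/\alpha_i-1$, condition (4.2) reads

$$\frac{c\,|\rho_i'|}{\rho_i}\cdot\frac{\tau_i}{c}>\frac1{2\sqrt\beta\,(1+\sqrt\beta)}.$$

The left side is the elasticity of impatience divided by the elasticity of marginal utility. The right side tends to $1/4$ as $\beta\to1$. Hirose and Ikeda (2001) identify a related failure of optimality under decreasing impatience.

### 4.5 Discussion

The dimension in Theorem 4.3(i) cannot be lowered. Take identical agents as in Proposition 3.3, and an efficient path on which exactly $\ell$ agents tie for the highest utility. By strict concavity they have the same consumption sequence, since averaging would otherwise benefit them all. The others vanish by Proposition 4.5, so exactly $\ell$ agents survive. These pairs $(k_0,\theta)$ form a set of dimension $n-\ell+1$.

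ATD find one stable root at their interior steady state. Requiring convergence to that point selects from a continuum of equilibria. By Theorem 4.4, it selects at most one efficient path from each stock. Every other efficient path approaches one of the autarky steady states that ATD use as benchmarks.

## 5 Closed-Loop Strategies

Now let agents observe past consumption. A pure strategy profile assigns a jointly feasible consumption vector to every history. As in ATD, agent $i$ may deviate at any history to any $c\in[0,f(k)-\sum_{j\ne i}c^j]$. The profile is *subgame perfect* if no sequence of such deviations benefits an agent after any history. Markov perfect equilibria are a special case.

**Proposition 5.1.** *A path is a subgame perfect outcome if and only if*

$$w_t^i\ge u_i(c_t^i+k_{t+1})\qquad\text{for all }i\text{ and }t.\tag{5.1}$$

An agent whose consumption is vanishing would eventually prefer to consume the capital stock, and no punishment can deter her.

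**Theorem 5.2.** *If an efficient path is a subgame perfect outcome, all $n$ agents survive. Consequently:*

(i) *For $n=2$, there is at most one such path from each $k_0$.*

(ii) *For any $n$ and almost every $k_0$, the utility shares of such paths form an at most countable set.*

(iii) *There is no such path if, at every steady state with $n$ survivors, at least two agents satisfy (4.2).*

For comparison, suppose all agents have the same constant discount factor $\beta$, and start at the stock $k$ with $\beta f'(k)=1$. Every constant division of $f(k)-k$ is then efficient, and (5.1) becomes $u_i(c^i)\ge(1-\beta)u_i(c^i+k)$. This holds on any given compact set of positive consumption shares once $\beta$ is near one. Under DMI, however weak, (i) and (ii) hold at every level of patience.

## 6 Concluding Remarks

Under our assumptions, DMI generically preserves the concentration of consumption that Ramsey predicted for efficient paths, while allowing the initial division to decide who benefits. The ability to revise plans prevents an agent's utility from vanishing as long as capital stays bounded away from zero. For that same reason, it is compatible with efficiency only in exceptional cases.

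We have not treated uncertainty, several capital goods, or individual borrowing constraints. Outside the setting of Proposition 3.3, our results also say nothing about inefficient precommitment equilibria that fail to converge.

## Appendix A. Efficient Paths: Proofs

### A.1 Proof of Lemma 3.1

Paths with initial stock in $[0,k_m]$ form a compact set in the product topology, and utilities are continuous on it. Hence $K(w)$ is attained.

Suppose a path gives utilities at least $w$ and gives some agent strictly more. Lower her consumption slightly at a date $t$ where it is positive, and recompute $k_t,\dots,k_0$ from $k_s=f^{-1}(k_{s+1}+\sum_ic_s^i)$. The new path still delivers $w$ and starts from a smaller stock. Thus $K$ is strictly increasing in each coordinate.

(i) If a path is dominated, this operation shows that $K(w_0)<k_0$. Conversely, suppose $K(w_0)<k_0$. From any stock strictly between these two, everyone can be given strictly more than $w_0$ by sharing the spare output at date 0. This proves the equivalence and shows that inefficient paths form an open set. Tails are efficient because $A_i$ is strictly increasing in $v$.

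(ii) Maximize $s$ subject to $s\theta$ being deliverable from $k_0$. The maximum is positive, and $K(s\theta)=k_0$, since otherwise $s$ could be raised. By strict monotonicity of $K$, a path from $k_0$ delivering $s\theta$ has $w_0=s\theta$. It is efficient by (i).

(iii) Suppose $c_t^i>0=c_{t+1}^i$. Saving an extra $\varepsilon$ at $t$ and consuming the proceeds at $t+1$ has a cost of order $\varepsilon$. It raises $w_{t+1}^i$ by at least $u_i(f'(k_m)\varepsilon)$, so it is profitable by (U2). If $c_t^i=0<c_{t+1}^i$, then $k_{t+1}>0$ and the reverse transfer is profitable. Thus all $c_t^i$ and $k_t$ are positive. The first-order condition for these transfers is (3.1). ∎

### A.2 Proof of Lemma 3.2

Define

$$C_i(w,v):=\min\{c\ge0:A_i(c,v)\ge w\},$$

with value $\infty$ if the set is empty. It is lower semicontinuous, nondecreasing in $w$, and nonincreasing in $v$. Let $N_i:=1/M_i$, with $N_i(0,v):=0$. This function is continuous and strictly increasing in $c$. If $v<\tilde v$ and $C_i(w,v)<\infty$, implicit differentiation gives

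$$C_i(w,v)-C_i(w,\tilde v)=\int_v^{\tilde v}N_i\big(C_i(w,s),s\big)\,ds.\tag{A.1}$$

It follows that, for $w>\tilde w$ and $v<\tilde v$,

$$C_i(w,\tilde v)+C_i(\tilde w,v)\le C_i(w,v)+C_i(\tilde w,\tilde v),\tag{A.2}$$

with strict inequality if $0<C_i(w,v)<\infty$.

Let $\gamma_i(w):=C_i(w,w)$ be the constant consumption that yields utility $w\in[0,\bar w_i]$. It is continuous and strictly increasing. Put $\Psi_i(w):=\int_0^wN_i(\gamma_i(s),s)\,ds$. For $(c,v)\in[0,k_m]\times[0,\bar w_i]$ and $w=A_i(c,v)$, define

$$D_i(c,v):=\Psi_i(v)-\Psi_i(w)-\gamma_i(w)+c=\int_w^v\big[N_i(\gamma_i(s),s)-N_i(C_i(w,s),s)\big]\,ds,$$

where the equality uses (A.1). If $s>w$, then $C_i(w,s)\le\gamma_i(w)<\gamma_i(s)$. If $s<w$, both inequalities are reversed. So $D_i$ is continuous, nonnegative, and zero only when $v=w$.

On an efficient path, $\sum_i\gamma_i(w_t^i)\ge f(k_t)-k_t$, since otherwise a constant path would dominate the tail. Hence $k_{t+1}-k_t\le\sum_i(\gamma_i(w_t^i)-c_t^i)$. The bounded sequence $\mathcal L_t:=\sum_i\Psi_i(w_t^i)-k_t$ therefore satisfies

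$$\mathcal L_{t+1}-\mathcal L_t\ge\sum_iD_i(c_t^i,w_{t+1}^i)\ge0.$$

It converges, and each $D_i$ tends to zero. By compactness, $w_{t+1}-w_t\to0$ and $c_t^i-\gamma_i(w_t^i)\to0$. The increments of $c_t$ and $k_t$ then vanish too.

The set $\Omega$ of limit points of $(k_t,c_t)$ is thus compact and connected. Its points satisfy $\sum_ic^i=f(k)-k$. If $c^i>0$, passing to the limit in (3.1) gives $\alpha_i(c^i)f'(k)=1$. So $\Omega$ consists of steady states and possibly $(0,0)$ and $(k_m,0)$.

By connectedness, if either of those two points belongs to $\Omega$, the path converges to it. Convergence to $(k_m,0)$ is inefficient, since utilities vanish while output does not. Under convergence to $(0,0)$, take an agent with $w_0^i>0$. By (T2) and (3.1), $p_t^i$ eventually decreases, whereas (3.2) requires $p_t^i\to\infty$. ∎

### A.3 Proof of Proposition 3.3

Fix an agent, omit her index, and put $\Lambda_t:=\prod_{s<t}\alpha(c_s)$. Consider utility truncated at date $T$, at a point of $(0,k_m]^{T+1}$. Its Hessian has diagonal entries at most $\Lambda_tu''(c_t)$. Its $(s,t)$ entry, for $s<t$, is $\delta(c_s)\Lambda_tm_t$, where $\delta=\alpha'/\alpha$ and $m_t=m(c_t,w_{t+1})$.

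The hypotheses give $m/|u''|\le\text{const}\cdot c$, uniformly for small $\varepsilon$. By (2.1), $m^2/|u''|$ is bounded. Also $|u''|$ is bounded below, so $\delta^2/|u''|=O(\varepsilon^2)$. For a direction $\zeta$, put $z_t:=|\zeta_t|\sqrt{\Lambda_t|u''(c_t)|}$. For small $\varepsilon$, the Hessian form is at most

$$-\sum_tz_t^2+O(\varepsilon)\sum_{s<t}\bar\alpha^{(t-s)/2}z_sz_t\le-\frac12\sum_tz_t^2\le-\text{const}\sum_t\beta^t\zeta_t^2,$$

with a positive constant independent of $T$. Letting $T\to\infty$ proves strict concavity.

Now take a positive equilibrium and set $P_t:=1/(f'(k_1)\cdots f'(k_t))$. By (3.1), $\partial w_0^i/\partial c_t^i=\Lambda_t^im_t^i=m_0^iP_t$.

We claim that $\liminf P_t=0$. By (2.1), $P_tc_t^i\to0$. If the claim failed, all consumption would vanish, so $k_t\to0$ or $k_t\to k_m$. The first case gives $P_t\to0$ by (T2). In the second, an agent could consume $k_m/2$ at a late date and nothing afterward, leaving enough to sustain the others' small consumption. That deviation would be profitable.

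For any other path $(\tilde k,\tilde c)$ from $k_0$, concavity of $f$ gives

$$\sum_{t\le T}P_t\sum_i(\tilde c_t^i-c_t^i)\le P_T(k_{T+1}-\tilde k_{T+1})\le P_Tk_m.$$

Apply concavity of utility to the sequences that follow $\tilde c^i$ through $T$ and $c^i$ afterward. Along dates with $P_T\to0$, we obtain $\sum_i(\tilde w_0^i-w_0^i)/m_0^i\le0$. The equilibrium is efficient. ∎

## Appendix B. Precommitment Strategies: Details and Proofs

### B.1 Proof of Lemma 4.1

Write $\kappa=dk$, $\omega^i=dw^i/p^i$, $\pi^i=dq^i$ and $\zeta^i=dc^i$, where $p^i=m_i/\beta$ is the stationary value. Put $h_i:=\delta_i+1/\tau_i$. The linearization of (4.1) is

$$\begin{aligned}\pi_{t+1}^i&=\delta_i\omega_{t+1}^i-h_i\zeta_t^i,&\kappa_t&=\beta\Big(\kappa_{t+1}+\sum_i\zeta_t^i\Big),\\\omega_t^i&=\beta(\zeta_t^i+\omega_{t+1}^i),&\pi_t^i&=\pi_{t+1}^i+\delta_i\zeta_t^i-\varphi\kappa_t.\end{aligned}\tag{B.1}$$

One backward step multiplies $\kappa-\sum_i\omega^i$ by $\beta$. This accounts for one eigenvalue. The others belong to the invariant hyperplane $\kappa=\sum_i\omega^i$, on which $(\omega_{t+1},\omega_t)$ are coordinates. Eliminating $\zeta$ and $\pi$ there gives

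$$H\big(\omega_{t-1}-(1+\beta)\omega_t+\beta\omega_{t+1}\big)=Q\omega_t,$$

where

$$H:=\operatorname{diag}(h_i),\qquad Q:=\beta\varphi\,\mathbf 1\mathbf 1^{\top}-(1-\beta)\operatorname{diag}(\delta_i).$$

The matrix $H^{-1}Q$ is diagonalizable with real eigenvalues. Each eigenvalue $\nu$ contributes the two roots of

$$\lambda^2-(1+\beta+\nu)\lambda+\beta=0.\tag{B.2}$$

Since $Q+(1-\beta)H$ is positive definite, $\nu>-(1-\beta)$. Since $Q$ is negative definite on $\mathbf 1^\perp$, at most one $\nu$ is nonnegative.

If $\nu<0$, then $|1+\beta+\nu|<1+\beta$, so both roots lie in the open unit disk. If $\nu\ge0$, the roots are $\lambda\ge1$ and $\beta/\lambda<1$. In that case the eigenvector satisfies

$$\big(\nu h_i+(1-\beta)\delta_i\big)\omega^i=\beta\varphi\sum_j\omega^j,$$

so all $\omega^i$ are nonzero and have the same sign. ∎

### B.2 Proof of Proposition 4.2

Drop agents with zero utility; the argument allows a single remaining agent. Suppose $\Omega$ is not a point. There are finitely many steady states for each $k$, so the projection of $\Omega$ on $k$ is a nondegenerate interval. In its interior, choose a compact nondegenerate interval $J$ on which $\alpha_i(0)f'(k)\ne1$ for all $i$.

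The path crosses $J$ infinitely often. That is, there are time intervals $[s,s']$, with $s\to\infty$, on which $k_t\in J$, while $k_s$ and $k_{s'}$ approach opposite endpoints.

*Step 1: the crossings follow one curve.* Positive consumption levels in steady states with $k\in J$ exceed some $2\underline c>0$. By Lemma 3.2, the set $I=\{i:c_t^i>\underline c\}$ is constant during each late crossing. Pass to a subsequence of crossings with the same $I$.

Every $k\in J$ is then the stock of a steady state with survivor set $I$. By (3.3), these give a $C^1$ curve $\Gamma(k)$ of fixed points of $B_I$. Let $y_t$ consist of $k_t$ and the $I$-components of $(w_t,q_t)$. Uniformly on the crossings, $y_t-\Gamma(k_t)\to0$, and $c_t^j\to0$ for $j\notin I$. Moreover,

$$y_t=B_I\big(y_{t+1}+(e_t,0,0)\big),\qquad e_t:=\sum_{j\notin I}c_t^j.$$

*Step 2: the total perturbation vanishes.* For $j\notin I$, the ratio $p_t^j/p_{t+1}^j=\alpha_j(c_t^j)f'(k_t)$ stays on one side of 1, and bounded away from it, during late crossings. Thus $\sum_{t=s}^{s'}1/p_{t+1}^j$ is at most a constant times its largest term. That term tends to zero by the first inequality in (3.2). The second inequality gives $\sum_{t=s}^{s'}e_t\to0$.

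*Step 3: there is no drift.* Fix $k^\circ$ in the interior of $J$. The vector $\Gamma'(k^\circ)$ is an eigenvector of $DB_I$ with eigenvalue 1. By Lemma 4.1, it has an invariant complement $E^s$ on which $DB_I$ is a contraction in a suitable norm.

Use local coordinates $y=\Gamma(\xi)+\eta$ with $\eta\in E^s$. The map $B_I$ fixes all points with $\eta=0$. After shrinking $J$ around $k^\circ$ and shortening the crossings accordingly, there are constants $\varrho<1$ and $G$ such that, for $s\le t<s'$,

$$|\eta_t|\le\varrho|\eta_{t+1}|+Ge_t,\qquad|\xi_t-\xi_{t+1}|\le G\big(|\eta_{t+1}|+e_t\big).$$

Summing the first inequality gives

$$(1-\varrho)\sum_{t=s}^{s'}|\eta_t|\le|\eta_{s'}|+G\sum_{t=s}^{s'}e_t\to0.$$

The second then gives $\xi_s-\xi_{s'}\to0$. But $\xi_t-k_t\to0$ uniformly, and $|k_s-k_{s'}|$ tends to the length of $J$. This is a contradiction. ∎

### B.3 A Cone Lemma

For a real matrix $L$, let $E^u$ and $E^s$ be its spectral subspaces for eigenvalues of modulus at least one and less than one, respectively. Write $d=d^u+d^s$ for the corresponding decomposition.

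**Lemma B.1.** *For every $\vartheta>0$ there is $\varepsilon>0$ with the following property. If $|d_t|=O(t)$ and $|d_t-Ld_{t+1}|\le\varepsilon|d_{t+1}|$ for all $t\ge0$, then $|d_0^s|\le\vartheta|d_0^u|$.*

*Proof.* The statement does not depend on the norm. Choose $|d|=|d^u|+|d^s|$ so that $|Lv|\le a|v|$ on $E^s$ and $|Lv|\ge b|v|$ on $E^u$, with $a<b<1$. If $|d_{t+1}^s|\le\vartheta|d_{t+1}^u|$, then

$$|d_t^s|\le\big(a\vartheta+\varepsilon(1+\vartheta)\big)|d_{t+1}^u|,\qquad|d_t^u|\ge\big(b-\varepsilon(1+\vartheta)\big)|d_{t+1}^u|.$$

For small $\varepsilon$, this implies $|d_t^s|\le\vartheta|d_t^u|$. So if the conclusion fails at date 0, it fails at every date. In that case, for small $\varepsilon$,

$$0<|d_t^s|\le\big(a+\varepsilon(1+1/\vartheta)\big)|d_{t+1}^s|\le b\,|d_{t+1}^s|.$$

This forces exponential growth, a contradiction. ∎

### B.4 Proof of Theorem 4.3

Append $a_t$ to the state, and append $a^i=c^i+a'^i/f'(k')$ to (4.1). Keep the notation $x_t$ and $B$.

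Fix a steady state with survivor set $I$, where $|I|=\ell$. For small $r>0$, let $\mathcal N_r$ be the open convex set on which:

- $k$, $a$, and the $I$-components of $(w,q)$ are within $r$ of their stationary values;
- $0<w^j<r$ and $q^j>1/r$ for $j\notin I$.

As $r\to0$, $\chi_j\to0$ uniformly on $\mathcal N_r$ for $j\notin I$. Hence $\mathcal N_r$ lies in the domain of $B$ for small $r$.

*Step 1: $DB$ has a limit.* Let $j\notin I$ and $c=\chi_j(q,v)$, with $v\le1$. Since $-\partial_c\log M_j\ge|u_j''|/m_j$, implicit differentiation and (R) give

$$|\partial_q\chi_j|\le\frac{m_j}{|u_j''|}=O(c),\qquad|\partial_v\chi_j|\le\frac{\alpha_j'}{|u_j''|}=O(c).$$

In $DB$, these derivatives are multiplied by bounded factors, by $m_j$, or by $\alpha_j'/\alpha_j$. Now $c\,m_j\le A_j(c,v)\to0$ and $c\,\alpha_j'(c)\le\alpha_j(c)-\alpha_j(0)\to0$. So all terms involving derivatives of $\chi_j$ vanish in the limit.

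Therefore $\sup_{\mathcal N_r}\|DB-L\|\to0$ for a block triangular matrix $L$. Its diagonal blocks are:

- $DB_I$;
- $\alpha_j(0)$ for each $w^j$ with $j\notin I$;
- $1$ for each $q^j$ with $j\notin I$;
- $\beta$ for each $a^i$.

Lemma 4.1 gives $\dim E^u\le n-\ell+1$. Condition (R) was used only for $j\notin I$.

*Step 2: paths trapped in $\mathcal N_r$ start on a Lipschitz graph.* Choose $r$ so that $\|DB-L\|\le\varepsilon$ on $\mathcal N_r$, with $\varepsilon$ given by Lemma B.1 for $\vartheta=1$. Let $Z$ be the set of initial points of sequences in $\mathcal N_r$ that satisfy $x_t=B(x_{t+1})$.

Let $d_t$ be the difference of two such sequences. By convexity of $\mathcal N_r$, it satisfies $|d_t-Ld_{t+1}|\le\varepsilon|d_{t+1}|$. It is $O(t)$, since the $q^j$ have bounded increments and all other coordinates are bounded. Hence $|d_0^s|\le|d_0^u|$. Thus $Z$ is a Lipschitz graph over a subset of $E^u$.

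*Step 3: globalization.* A positive equilibrium converging to this steady state, or to a sufficiently close one with the same survivors, eventually stays in $\mathcal N_r$. Its initial state is then the image of a point of $Z$ under $B^T$, for some $T$. By the Lindelöf property, countably many such neighborhoods cover the steady states with survivor set $I$.

Each $B^T$ is locally Lipschitz on its open domain. So are the maps sending $x_0$ to $k_0$ and to either vector of shares. Taking the union over neighborhoods, over $T$, and over all $I$ with $|I|\ge\ell$ proves (i).

In particular, $E_2$ is contained in a Borel set of $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. Only countably many of the disjoint slices $\{k_0\}\times\Delta$ can meet that set in positive measure. Together with Proposition 4.2, this proves (ii). ∎

### B.5 Proof of Theorem 4.4

Write $w\succ\tilde w$ if $w^1>\tilde w^1$ and $w^2<\tilde w^2$. For $v,\tilde v\in\mathbb R^2$, put

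$$v^+:=(v^1\vee\tilde v^1,\ v^2\wedge\tilde v^2),\qquad v^-:=(v^1\wedge\tilde v^1,\ v^2\vee\tilde v^2).$$

A function $F$ is supermodular if and only if $F(v^+)+F(v^-)\le F(v)+F(\tilde v)$ always holds. If $v,\tilde v\in\mathcal W$, then $v^\pm\in\mathcal W$.

Let $Y:=f\circ K$. For $w,v\in\mathcal W$,

$$Y(w)\le\sum_iC_i(w^i,v^i)+K(v).\tag{B.3}$$

By Lemma 3.1(i), equality holds for consecutive utility vectors on an efficient path.

*Step 1: supermodularity.* Let $g=f^{-1}$ on $[0,k_m]$, extended along its tangent beyond $k_m$. On the box $[0,\bar w_1]\times[0,\bar w_2]$, set $K_0=0$ and

$$Y_{T+1}(w):=\min_v\Big\{\sum_iC_i(w^i,v^i)+K_T(v)\Big\},\qquad K_{T+1}:=g\circ Y_{T+1},$$

where $v$ ranges over the box. These functions are finite, nondecreasing and lower semicontinuous, and the minima are attained.

Suppose $K_T$ is supermodular, and let $v,\tilde v$ be minimizers at $w,\tilde w$. Using $v^+$ at $w^+$ and $v^-$ at $w^-$ does not raise the total cost, by (A.2). So $Y_{T+1}$ is supermodular. An increasing convex transform of a nondecreasing supermodular function is supermodular, so $K_{T+1}$ is too.

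Induction gives $K_T\le K$ on $\mathcal W$. Conversely, following the minimizers from $w\in\mathcal W$ gives a path from $K_T(w)$ with utilities at least $w^i-\bar\alpha^T\bar w_i$. By compactness, $K\le\liminf K_T$. Thus $K_T\to K$, and $Y$ is supermodular on $\mathcal W$.

Since $Y$ is strictly increasing and $g$ is strictly convex on $[0,k_m]$, it follows that

$$K(v^+)+K(v^-)\le K(v)+K(\tilde v),\quad\text{strictly if }(v^1-\tilde v^1)(v^2-\tilde v^2)>0.\tag{B.4}$$

*Step 2: derivatives.* Consider a positive efficient path and a date $t\ge1$. For $v$ near $w_t$, we have $v\in\mathcal W$ and

$$Y(w_{t-1})-\sum_iC_i(w_{t-1}^i,v^i)\le K(v)\le g\Big(\sum_iC_i(v^i,w_{t+1}^i)+k_{t+1}\Big).$$

Both bounds are $C^1$ and agree at $w_t$. Hence $K$ is differentiable there, with

$$\partial_iK(w_t)=N_i(c_{t-1}^i,w_t^i)>0.\tag{B.5}$$

Now $\partial_1K=g'(Y)\,\partial_1Y$. Among such points with a common first coordinate, $\partial_1K$ is therefore strictly increasing in the second coordinate. The symmetric statement holds for $\partial_2K$.

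*Step 3: order is preserved.* Take two positive efficient paths with utility vectors $w,\tilde w$ at some date and successors $v,\tilde v$. Suppose that $w\succ\tilde w$ or $w=\tilde w$. By (B.3), using $v^+$ at $w$ and $v^-$ at $\tilde w$ cannot lower the total cost.

Suppose first that $w\succ\tilde w$. The strict form of (A.2), together with (B.4), forces $v^1\ge\tilde v^1$ and $v^2\le\tilde v^2$. If $v^1=\tilde v^1$, then $c^1>\tilde c^1$, so $\partial_1K(v)>\partial_1K(\tilde v)$ by (B.5). This contradicts Step 2. The case $v^2=\tilde v^2$ is symmetric. Hence $v\succ\tilde v$.

Suppose next that $w=\tilde w$. By (B.4), $(v^1-\tilde v^1)(v^2-\tilde v^2)\le0$. If one coordinate agrees, that agent's consumption agrees, and Step 2 gives $v=\tilde v$. Otherwise $v$ and $\tilde v$ are ordered by $\succ$.

Efficient utility vectors from the same stock are equal or ordered by $\succ$, and utility sequences determine consumption. So, after relabeling, two distinct positive efficient paths from $k_0$ satisfy $w_t\succ\tilde w_t$ for all large $t$.

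*Step 4: uniqueness.* Suppose both paths have two survivors. Across steady states with two survivors, both utilities increase strictly with $k$, by (3.3). The ordering of the paths therefore forces their limits to coincide.

Let $d_t=x_t-\tilde x_t$ with $x_t=(k_t,w_t,q_t)$, and let $L=DB$ at the common limit. Lemma B.1, applied to tails, shows that for every $\vartheta>0$ we have $|d_t^s|\le\vartheta|d_t^u|$ for large $t$. Since $d_t\ne0$, the space $E^u$ is a line, and $d_t/|d_t|$ approaches it. By Lemma 4.1, the two $w$-components of $d_t$ eventually have the same sign. This contradicts $w_t\succ\tilde w_t$.

*Step 5: the threshold.* A larger share $\theta$ gives a $\succ$-larger utility vector at date 0, and hence at every date. Let $\theta^*$ be the infimum of the shares at which agent 2 vanishes on some positive efficient path, with $\inf\emptyset=1$. She then vanishes on every efficient path with $\theta>\theta^*$.

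For $\theta<\theta^*$, she survives. If agent 1 also survived on such a path, both would survive on efficient paths with any share in $(\theta,\theta^*)$. Those paths exist by Lemma 3.1(ii), which contradicts Step 4. ∎

### B.6 Proof of Proposition 4.5

Suppose $w_t^i>w_t^j$. If $w_{t+1}^i<w_{t+1}^j$, exchanging the two agents' tails from $t+1$ saves output at date $t$, by (A.2). This contradicts efficiency. If $w_{t+1}^i=w_{t+1}^j$, the exchange gives another efficient path. Equation (3.1) on the two paths then forces $c_t^i=c_t^j$, contradicting $w_t^i>w_t^j$. So the strict ranking persists.

If $j$ survives, so does $i$, with the same limit. The pairs $(w_t^i,q_t^i)$ and $(w_t^j,q_t^j)$ obey the same recursion (4.1), and the term $\log f'(k_t)$ cancels from their difference. The linear part of that difference is given by the individual equations in (B.1) with $\kappa=0$. Its eigenvalues solve (B.2) with $\nu=-(1-\beta)\delta_i/h_i$, so both lie in the open unit disk. Lemma B.1, with $E^u=\{0\}$, makes the difference zero for large $t$. This contradicts the strict ranking. ∎

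### B.7 Proof of Proposition 4.6

(i) If $\alpha_j(0)>\alpha_i(c)=1/f'(k)$ at the limit, then $p_t^j$ eventually decreases, by (3.1). By (3.2), $c_t^j$ cannot vanish.

(ii) Choose a compact interval $J\subset(0,k_m)$ whose interior contains the given $k_0$ and all steady-state stocks. After dropping agents with zero utility, put $e_t:=\max_{j\ne i}1/p_t^j$. We claim that there is $\varepsilon>0$ such that every positive efficient path starting in $J$ with $e_0<\varepsilon$ has a date $T\ge1$ with $k_T\in J$ and $e_T\le e_0/2$.

Otherwise, take counterexamples with $e_0\to0$ that converge pointwise. Their limit is efficient and has $c_0^j=0$ for $j\ne i$. By Lemma 3.1(iii), those agents never consume on it. By Proposition 4.2, it converges to an autarky steady state of $i$. The hypothesis then gives a date $T$ at which its stock lies in the interior of $J$ and

$$\prod_{t<T}\alpha_j(0)f'(k_t)<\tfrac12\qquad(j\ne i).$$

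By (3.1), this $T$ also works for all late counterexamples. This contradiction proves the claim.

Iterating the claim gives $\liminf e_t=0$. Since the path converges, all agents $j\ne i$ vanish. Finally, a utility share of $i$ close to one makes each $w_0^j$, and hence each $c_0^j$, small. Then $e_0<\varepsilon$. ∎

### B.8 Proof of Proposition 4.7

Suppose survivors 1 and 2 both satisfy (4.2). Fix $T$. Put $\omega_t^1=-\omega_t^2=\beta^{-t/2}$ for $1\le t\le T$, and $\omega_0=\omega_{T+1}=0$.

Starting at a date $s$, replace $w_{s+t}^i$ by $w_{s+t}^i+\varepsilon p^i\omega_t^i$ for $i=1,2$, where $p^i$ is the stationary value. Determine these agents' consumption from $C_i$, and leave the others unchanged. Recompute capital backward from $k_{s+T+1}$. The resulting stock $k_s(\varepsilon)$ is $C^2$ near zero and delivers the same utilities $w_s$. Efficiency gives $k_s''(0)\ge0$. Letting $s\to\infty$, the same inequality holds for the derivative computed at the steady state.

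There, $\dot c_t^i=\zeta_t^i=\omega_t^i/\beta-\omega_{t+1}^i$. These changes sum to zero, so capital does not change to first order. Differentiating $w=A_i(c,v)$ twice gives

$$\ddot c_t^i=\frac{(\zeta_t^i)^2}{\tau_i}-2\delta_i\zeta_t^i\omega_{t+1}^i.$$

Put $z:=\beta^{-1/2}-1$. For $1\le t<T$, we have $\zeta_t^i=z\omega_{t+1}^i$ and $\beta^{t+1}(\omega_{t+1}^i)^2=1$. The second derivative of the initial stock is therefore

$$\sum_{t=0}^T\beta^{t+1}\sum_{i=1}^2\ddot c_t^i=(T-1)\,z\sum_{i=1}^2\Big(\frac z{\tau_i}-2\delta_i\Big)+O(1).$$

By (4.2), this is negative for large $T$, a contradiction. ∎

## Appendix C. Closed-Loop Strategies: Proofs

### C.1 Proof of Proposition 5.1

Agent $i$ can consume $c_t^i+k_{t+1}$ at date $t$, so (5.1) is necessary.

For sufficiency, prescribe the path until someone deviates. At every history off the path, assign all output to one agent. If exactly one agent deviated in the preceding period, assign it to someone else.

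A unilateral deviator then has feasible set $\{0\}$ in the next period, after which the stock is zero. Her continuation utility is zero, so (5.1) deters deviations from the path. Off the path, the designated agent loses by consuming less, and the other agents have no alternative action. ∎

### C.2 Proof of Theorem 5.2

An efficient path has $k_t>0$ for all $t$, and $k_t\to k>0$ by Proposition 4.2. Under (5.1), it is positive and $\liminf_tw_t^i\ge u_i(k)>0$. So everyone survives.

Part (i) follows from Theorem 4.4, and part (iii) from Proposition 4.7. For (ii), Theorem 4.3(i) covers $E_n$ by countably many Lipschitz curves, without using (R). On each compact piece of such a curve, the $k_0$-coordinate has bounded variation. By Banach's indicatrix theorem, it takes almost every value only finitely often. ∎
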